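# An Elementary Proof of Concentration for Kernel-Based Partial Conditional Mean Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the concentration theorem of Tian and Zhang for the sample Kernel-based Partial Conditional Mean Dependence. Each average in the estimator is compared with its expectation in $L^p$, and Markov's inequality is applied once. No U-statistic representation, permutation averaging or truncation is needed. The resulting tail bound, $e^2\exp\{-r(n\epsilon^2)^{1/3}\}$, implies the original one for every value of its free exponent and removes its factor $n$.

## Keywords

Partial Conditional Mean Dependence, Concentration Inequality, $\mathcal U$-Centering, Moment Inequality

## 1. Introduction

In regression, a covariate $Z$ is often known to matter, and one asks whether a second covariate $X$ adds anything to the conditional mean of the response $Y$. Adapting the partial distance correlation of [1], [2] proposed a distance-based measure for this question. [3] developed a kernel measure for the problem without a control variable. Tian and Zhang [4] combined these ideas into the Kernel-based Partial Conditional Mean Dependence (pKCMD). Their main result, Theorem 2 of [4], assumes bounded kernels and sub-Gaussian $\|Y\|$. It states that for each $\epsilon>0$ there are $0<\beta<1/2$ and $r_1,r_2>0$ with

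$$P\big(|\mathrm{pKCMD}_n-\mathrm{pKCMD}|\ge\epsilon\big)\le O\big(\exp(-r_1n^{1-2\beta}\epsilon^2)+n\exp(-r_2n^\beta)\big).\tag{1}$$

The estimator is built from four matrix inner products, and the proof in [4] follows the scheme of [5]. Two inner products are written as fourth-order U-statistics and then, as in [6], as permutation averages of sums over independent blocks. Their kernels are truncated at $n^\beta$. The bounded part, the truncation bias and the exceptional event are estimated separately. The other two inner products are handled by a concentration theorem from [7].

We know of no other published proof of (1), but existing results offer a shortcut. The truncation can be replaced by Bernstein's inequality for U-statistics with sub-exponential kernels ([8], Theorem 4.4), which gives each U-statistic a sharper tail than either (1) or our bound. That route still rests on the fourth-order identity (see [9], Theorem 3.2, for a proof) and on permutation averaging. It also needs a correction for the matrix diagonals, which [4] retains and the identity excludes, and an argument for the random denominator.

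This paper works directly from the definition of the estimator. Given the $i$-th observation, the off-diagonal entries in the $i$-th row of a kernel matrix are independent. The Marcinkiewicz–Zygmund inequality [10] for an ordinary sample mean therefore controls every average that occurs, and the $L^p$ error of the estimator is of order at most $p^{3/2}/\sqrt n$. This crude estimate is enough, because the tail exponent it produces is a weighted geometric mean of the two exponents in (1).

The ingredients are classical. Row means of U-statistics go back to [11]. Comparing $\mathcal U$-centered entries with their population versions is a known device in asymptotic work such as [12], and [9] computes the exact mean-squared error of this comparison. The passage from moments to tails is standard [13]. Our contribution is to run the comparison in every $L^p$, carry it through the denominator without an exceptional event, and show that it yields (1).

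Section 2 recalls the measure and its estimator. Section 3 states the results, and Section 4 concludes. The **Appendix** contains all proofs, including that of the Marcinkiewicz–Zygmund inequality.

## 2. Kernel-Based Partial Conditional Mean Dependence

Let $X,Y,Z$ take values in separable Hilbert spaces, with $E\|Y\|^2<\infty$. Put $W=(X,Z)$ and $V=(X,Y,Z)$. Let $V_1,\dots,V_n$ be independent copies of $V$, where $n\ge4$. The kernels $K_Z$ and $K_W$ are symmetric, measurable and bounded in absolute value by some $M>0$. They need not be positive definite or characteristic.

For symmetric measurable functions $f(v,v')$ and $g(v,v')$, write

$$m_f(v)=Ef(v,V),\qquad \mu_f=Ef(V_1,V_2),$$

$$\mathbf Df(v,v')=f(v,v')-m_f(v)-m_f(v')+\mu_f,\qquad \theta_{fg}=E\big[\mathbf Df(V_1,V_2)\,\mathbf Dg(V_1,V_2)\big].$$

A *sample matrix* of $f$ is an $n\times n$ random matrix $F=(f_{ij})$ with $f_{ij}=f(V_i,V_j)$ for $i\ne j$. Its diagonal is arbitrary. Its $\mathcal U$-centered entries are

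$$\tilde F_{ij}=f_{ij}-f_{i\cdot}-f_{j\cdot}+f_{\cdot\cdot}\quad(i\ne j),\qquad f_{i\cdot}=\frac1{n-2}\sum_{j=1}^nf_{ij},\qquad f_{\cdot\cdot}=\frac1{n-1}\sum_{i=1}^nf_{i\cdot}.$$

For sample matrices $F$ of $f$ and $G$ of $g$, set

$$\hat\theta_{fg}=(\tilde F\cdot\tilde G)=\frac1{n(n-3)}\sum_{i\ne j}\tilde F_{ij}\tilde G_{ij},\qquad|\tilde F|=(\tilde F\cdot\tilde F)^{1/2}.$$

We use the three functions

$$a(v,v')=K_Z(z,z'),\qquad b(v,v')=-\tfrac12\|y-y'\|^2,\qquad c(v,v')=K_W(w,w').$$

As in [4], their sample matrices $A,B,C$ have diagonal entries $K_Z(Z_i,Z_i)$, $0$ and $K_W(W_i,W_i)$. All proofs apply unchanged if the diagonals are set to zero.

**Definition 1** ([4]). The population and sample pKCMD of $Y$ given $X$, controlling for $Z$, are

$$\mathrm{pKCMD}=\theta_{cb}-Q,\qquad \mathrm{pKCMD}_n=\hat\theta_{cb}-Q_n,$$

where

$$Q=\frac{\theta_{ab}\theta_{ac}}{\theta_{aa}},\qquad Q_n=\frac{\hat\theta_{ab}\hat\theta_{ac}}{\hat\theta_{aa}},$$

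and a quotient with zero denominator is taken to be $0$.

**Remark 1.** The operator $\mathbf D$ annihilates functions of the form $u(v)+u(v')$. Hence $\mathbf Db(v,v')=\langle y-EY,y'-EY\rangle$, which is the function $\psi_Y$ of [4]. In [4], $b_{ij}$ is printed without the minus sign. This is a misprint, since the proofs there use $E(\tilde A\cdot\tilde B)=\theta_{ab}$. The printed sign negates the estimator, which then concentrates around $-\mathrm{pKCMD}$ with the same bounds.

## 3. Concentration of the Sample pKCMD

Write $\|\xi\|_p$ for the $L^p$ norm of a real random variable, and put $N_p(F)=\max_{i,j}\|f_{ij}\|_p$. The notation $x\lesssim y$ means that $x$ is at most an absolute constant times $y$. In particular, the constant does not depend on $n$ or $p$.

### 3.1. Moment Bounds for $\mathcal U$-Centered Matrices

We use the Marcinkiewicz–Zygmund inequality in the following form. If $p\ge2$ and $\xi_1,\dots,\xi_\ell\in L^p$ are independent and identically distributed (i.i.d.), then

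$$\Big\|\frac1\ell\sum_{j=1}^\ell\xi_j-E\xi_1\Big\|_p\le2\sqrt{p/\ell}\,\|\xi_1\|_p.\tag{2}$$

Applied along a row, it shows that sample centering is close to population centering.

**Lemma 1.** Let $p\ge2$, and let $F$ be a sample matrix of $f$ with $N_p(F)<\infty$. For every $i$,

$$\|f_{i\cdot}-m_f(V_i)\|_p+\|f_{\cdot\cdot}-\mu_f\|_p\lesssim\sqrt{p/n}\,N_p(F).$$

Hölder's inequality then gives one estimate for all four inner products in Definition 1.

**Lemma 2.** Let $p\ge2$, and let $F,G$ be sample matrices of $f,g$ with $N_{2p}(F),N_{2p}(G)<\infty$. Then

$$\|\hat\theta_{fg}-\theta_{fg}\|_p\lesssim\sqrt{p/n}\,N_{2p}(F)N_{2p}(G).$$

### 3.2. Moment and Tail Bounds for the Sample pKCMD

Put $\kappa=M+M^3/\theta_{aa}$ if $\theta_{aa}>0$, and $\kappa=M$ if $\theta_{aa}=0$.

**Theorem 1.** If $p\ge2$ and $E\|Y\|^{4p}<\infty$, then for all $n\ge4$,

$$\|\mathrm{pKCMD}_n-\mathrm{pKCMD}\|_p\lesssim\kappa\sqrt{p/n}\,\big(E\|Y\|^{4p}\big)^{1/(2p)}.$$

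The tail bound uses the following condition, which is equivalent to Condition (C1) of [4].

**(C1)** For some $s>0$, $\Lambda=E\exp(s\|Y\|^2)$ is finite.

**Theorem 2.** Under (C1) there is $r>0$, depending only on $\kappa\Lambda/s$, such that for all $n\ge4$, $\epsilon>0$ and $0<\beta<1/2$,

$$\begin{aligned}P\big(|\mathrm{pKCMD}_n-\mathrm{pKCMD}|\ge\epsilon\big)&\le e^2\exp\{-r(n\epsilon^2)^{1/3}\}\\&\le e^2\big[\exp(-rn^{1-2\beta}\epsilon^2)+\exp(-rn^\beta)\big].\end{aligned}\tag{3}$$

Thus (1) holds with $r_1=r_2=r$, for every $\beta$, and without the factor $n$. Since $r$ does not depend on $\epsilon$, the choice $\epsilon=\eta n^{-\gamma}$ made in [4], with $\eta>0$ and $0<\gamma<1/2$, is allowed. It gives the bound $e^2\exp\{-r\eta^{2/3}n^{(1-2\gamma)/3}\}$. Even without (C1), Theorem 1 shows that the error is $O_P(n^{-1/2})$ whenever $E\|Y\|^8<\infty$.

## 4. Conclusion

The concentration theorem for pKCMD follows from a moment inequality for i.i.d. means, applied one row at a time. The proof covers vanishing population and sample denominators, and its constants are uniform in $n$, $\epsilon$ and $\beta$. It also gives a moment bound for responses with only finitely many moments. The exponent $1/3$ suffices for the full statement in [4], and we do not claim that it is optimal.

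## Appendix

### Appendix A1. The Marcinkiewicz–Zygmund Inequality (2)

We include the textbook argument for completeness. Let $\omega_j$ be independent uniform signs, let $x_j$ be real numbers, and put $k=\lceil p/2\rceil\le p$. Expanding the power and comparing term by term with standard normal variables gives

$$E\Big(\sum_j\omega_jx_j\Big)^{2k}\le1\cdot3\cdots(2k-1)\Big(\sum_jx_j^2\Big)^k\le\Big(k\sum_jx_j^2\Big)^k.$$

Hence $\|\sum_j\omega_jx_j\|_p\le(p\sum_jx_j^2)^{1/2}$. Let $(\xi_j')$ be an independent copy of $(\xi_j)$, with the signs independent of both. Use in turn Jensen's inequality and the symmetry of $\xi_j-\xi_j'$, the triangle inequality, the preceding bound given $(\xi_j)$, and the triangle inequality in $L^{p/2}$:

$$\Big\|\sum_j(\xi_j-E\xi_j)\Big\|_p\le\Big\|\sum_j\omega_j(\xi_j-\xi_j')\Big\|_p\le2\Big\|\sum_j\omega_j\xi_j\Big\|_p\le2\sqrt p\,\Big\|\sum_j\xi_j^2\Big\|_{p/2}^{1/2}\le2\sqrt{p\ell}\,\|\xi_1\|_p.$$

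Dividing by $\ell$ gives (2). □

### Appendix A2. Proofs of the Lemmas and Theorems

Put $\delta=\sqrt{p/n}$, so that $1/n\le\delta$. For $1\le q\le\infty$ and $i\ne j$, Jensen's inequality and the triangle inequality give

$$\|m_f(V_i)\|_q,\ \ |\mu_f|,\ \ \|\mathbf Df(V_i,V_j)\|_q,\ \ \|f_{i\cdot}\|_q,\ \ \|f_{\cdot\cdot}\|_q,\ \ \|\tilde F_{ij}\|_q\ \lesssim\ N_q(F).\tag{4}$$

**Proof of Lemma 1.** Given $V_i$, the average $\bar f_i=(n-1)^{-1}\sum_{j\ne i}f_{ij}$ has i.i.d. terms with mean $m_f(V_i)$. Apply (2) conditionally, take $p$-th powers and integrate. This gives $\|\bar f_i-m_f(V_i)\|_p\lesssim\delta N_p(F)$. Since $f_{i\cdot}-\bar f_i=(\bar f_i+f_{ii})/(n-2)$, the bound for $f_{i\cdot}$ follows. Next,

$$f_{\cdot\cdot}-\mu_f=\frac1{n-1}\sum_i\big(f_{i\cdot}-m_f(V_i)\big)+\frac1{n-1}\sum_i\big(m_f(V_i)-\mu_f\big)+\frac{\mu_f}{n-1}.$$

Each term has $L^p$ norm $\lesssim\delta N_p(F)$: the first by the bound just proved, the second by (2) and (4), and the third by (4). □

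**Proof of Lemma 2.** Put $N=N_{2p}(F)N_{2p}(G)$. Let $H$ be the zero-diagonal sample matrix of the pointwise product $h=(\mathbf Df)(\mathbf Dg)$. Then $\mu_h=\theta_{fg}$, and $N_p(H)\lesssim N$ by Hölder's inequality and (4). For $i\ne j$,

$$\tilde F_{ij}\tilde G_{ij}-h_{ij}=\big[\tilde F_{ij}-\mathbf Df(V_i,V_j)\big]\tilde G_{ij}+\mathbf Df(V_i,V_j)\big[\tilde G_{ij}-\mathbf Dg(V_i,V_j)\big].$$

By Lemma 1, the brackets have $L^{2p}$ norms $\lesssim\delta N_{2p}(F)$ and $\lesssim\delta N_{2p}(G)$. Hölder's inequality and (4) then give $\|\tilde F_{ij}\tilde G_{ij}-h_{ij}\|_p\lesssim\delta N$. Because $(n-1)(n-2)=n(n-3)+2$,

$$\hat\theta_{fg}-\theta_{fg}=\frac1{n(n-3)}\sum_{i\ne j}\big(\tilde F_{ij}\tilde G_{ij}-h_{ij}\big)+(h_{\cdot\cdot}-\mu_h)+\frac{2h_{\cdot\cdot}}{n(n-3)}.$$

Each term has $L^p$ norm $\lesssim\delta N$: the first by the triangle inequality, the second by Lemma 1 for $H$, and the third by (4). □

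**Proof of Theorem 1.** Put $\nu=(E\|Y\|^{4p})^{1/(2p)}$. The entries of $A$ and $C$ are bounded by $M$. Also $|b_{ij}|\le\|Y_i\|^2+\|Y_j\|^2$, so $N_{2p}(B)\le2\nu$. Lemma 2 yields

$$\|\hat\theta_{cb}-\theta_{cb}\|_p,\ \|\hat\theta_{ab}-\theta_{ab}\|_p\lesssim\delta M\nu,\qquad\|\hat\theta_{aa}-\theta_{aa}\|_{2p},\ \|\hat\theta_{ac}-\theta_{ac}\|_{2p}\lesssim\delta M^2.\tag{5}$$

It remains to bound $Q_n-Q$.

a) Suppose $\theta_{aa}>0$. The definition of $Q_n$ and the Cauchy–Schwarz inequality give $\hat\theta_{aa}Q_n=\hat\theta_{ab}\hat\theta_{ac}$ and $|Q_n|\le|\tilde B|\,|\tilde C|$. Both remain true when $\hat\theta_{aa}=0$, since then $\tilde A=0$. The first relation implies

$$\theta_{aa}(Q_n-Q)=(\theta_{aa}-\hat\theta_{aa})Q_n+(\hat\theta_{ab}-\theta_{ab})\hat\theta_{ac}+\theta_{ab}(\hat\theta_{ac}-\theta_{ac}).\tag{6}$$

By (4), $|\tilde C|\lesssim M$, $|\hat\theta_{ac}|\lesssim M^2$ and $|\theta_{ab}|\lesssim M\nu$. The second relation and (4) then give

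$$\|Q_n\|_{2p}^2\lesssim M^2\big\|(\tilde B\cdot\tilde B)\big\|_p\lesssim M^2\max_{i\ne j}\|\tilde B_{ij}\|_{2p}^2\lesssim M^2\nu^2.$$

By (5) and Hölder's inequality, each term on the right of (6) has $L^p$ norm $\lesssim\delta M^3\nu$. Hence $\|Q_n-Q\|_p\lesssim\delta M^3\nu/\theta_{aa}$.

b) Suppose $\theta_{aa}=0$. Almost surely, $\mathbf Da(V_i,V_j)=0$ for all $i\ne j$. Therefore $\tilde A_{ij}=u_i+u_j$, where $u_i=m_a(V_i)-a_{i\cdot}+(a_{\cdot\cdot}-\mu_a)/2$. Since $B$ has zero diagonal, the rows of $\tilde B$ sum to zero, as observed in [1]:

$$\sum_{j\ne i}\tilde B_{ij}=(n-2)b_{i\cdot}-(n-1)b_{i\cdot}-\big[(n-1)b_{\cdot\cdot}-b_{i\cdot}\big]+(n-1)b_{\cdot\cdot}=0.$$

Thus $\sum_{i\ne j}\tilde A_{ij}\tilde B_{ij}=2\sum_iu_i\sum_{j\ne i}\tilde B_{ij}=0$, and $Q_n=0=Q$ almost surely.

In both cases, adding the first bound in (5) proves the theorem. □

**Proof of Theorem 2.** The inequality $x\le(2p/s)e^{sx/(2p)}$ at $x=\|Y\|^2$ gives $\nu\le(2p/s)\Lambda^{1/(2p)}\le2p\Lambda/s$. By Theorem 1, the error $\Delta=\mathrm{pKCMD}_n-\mathrm{pKCMD}$ satisfies

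$$\|\Delta\|_p\le Lp^{3/2}/\sqrt n\qquad\text{for all }p\ge2,$$

where $L$ is a positive absolute constant times $\kappa\Lambda/s$.

Take $r=(eL)^{-2/3}$ and $p=r(n\epsilon^2)^{1/3}$, so that $Lp^{3/2}/\sqrt n=\epsilon/e$. If $p\ge2$, Markov's inequality gives $P(|\Delta|\ge\epsilon)\le(\|\Delta\|_p/\epsilon)^p\le e^{-p}$. If $p<2$, then $P(|\Delta|\ge\epsilon)\le1\le e^{2-p}$. This proves the first inequality in (3). The second follows from

$$(n\epsilon^2)^{1/3}=\big(n^{1-2\beta}\epsilon^2\big)^{1/3}\big(n^\beta\big)^{2/3}\ge\min\big\{n^{1-2\beta}\epsilon^2,\ n^\beta\big\}.\qquad\square$$
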